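\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Unif}{Unif}

\begin{document}

\title{Structure of shape-constrained Wasserstein projections in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein projection, log-concave density, monotone density, convex order}

\begin{abstract}
Matsuda and Wong showed that the Wasserstein projection of a univariate empirical measure onto the non-increasing (log-concave) distributions has a compactly supported density with finitely many constant (log-affine) pieces. We prove structure theorems for both constraints in every dimension and for every order $p\ge1$. Given $n$ data points, a monotone projection can be chosen to take at most $n$ positive values. Every log-concave projection has compact support, and its log-density is the concave envelope of its values on $n$ balls centred at the data and is ruled almost everywhere. On the line we obtain the sharp bounds $n$ and $n-1$ for the number of pieces, and we locate the break points. In the plane we show that ``ruled'' cannot be replaced by ``piecewise affine'', and that the log-concave projection need not be unique.
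\end{abstract}

\maketitle

\section{Introduction}

In this paper, we describe the monotone and the log-concave distributions on $\bR^d$ that are nearest, in Wasserstein distance, to a finite data set.

Let $\mu=\sum_{i=1}^nw_i\delta_{x_i}$ be a probability measure on $\bR^d$ with positive weights; an empirical measure has $w_i=1/n$. Fix $p\in[1,\infty)$ and a class $\cF$ of distributions with finite $p$-th moment. A \emph{projection} of $\mu$ onto $\cF$ is any solution of
\[
\min_{\nu\in\cF}\cW_p(\nu,\mu),
\]
where $\cW_p$ is the $p$-Wasserstein distance for the Euclidean norm. We consider the class $\cF_m$ of densities on $(0,\infty)^d$ that are non-increasing in each coordinate and have finite $p$-th moment, and the class $\cF_{lc}$ of log-concave distributions on $\bR^d$.

The structure of the corresponding maximum likelihood estimators is classical. Grenander's estimator \cite{G56} is a step function with jumps at observations. The log-density of the log-concave estimator is a piecewise affine ``tent'' with poles at the observations, both on the line \cite{DR09} and in higher dimensions \cite{CSS10}.

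For Wasserstein projection, the closest work is that of Matsuda and Wong \cite{MW26}. Their main results state that for $d=1$ the projected density is compactly supported and has finitely many pieces, which are constant for $\cF_m$ and log-affine for $\cF_{lc}$. The first version of their paper treats $p=2$, and the revised version (Theorems 3.7 and 4.8) treats all $p>1$. The argument uses convexity in the space of quantile functions. They pose as open problems the number and location of the break points, and the multivariate problem, beginning with whether the log-concave projection is well-posed.

Our contributions are the following.
\begin{itemize}
\item For all $d$ and $p\ge1$, monotone projections are bounded and compactly supported. They form the closed convex hull of those projections that take at most $n$ positive values (Proposition \ref{prop:mono} and Theorem \ref{thm:mono}).
\item For all $d$ and $p\ge1$, every log-concave projection is compactly supported. Its log-density, taken on the affine hull of its support, is a tent in which each pole is replaced by a ball centred at a data point. It is affine on a segment through almost every point (Proposition \ref{prop:lc} and Theorem \ref{thm:lc}).
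\item For $d=1$ there are at most $n$ pieces in the monotone case and at most $n-1$ in the log-concave case, and both bounds are attained. At most one break point is transported to each data point. The log-concave projection is characterized piece by piece, and its support extends strictly beyond the data on both sides (Theorems \ref{thm:mono} and \ref{thm:line}, Proposition \ref{prop:sharp}).
\item For $d=p=2$, the log-concave projection need not be unique (Theorem \ref{thm:nonunique}). For an open set of samples, the log-density of every projection is nowhere locally affine on a region of mass greater than $1/3$ (Theorem \ref{thm:ruled}).
\end{itemize}
Thus the log-concave theorem of \cite{MW26} is false in the plane if read literally, in contrast with maximum likelihood. The ruled structure holds in all dimensions, and on the line it implies their theorem with the optimal count.

Log-concave distributions do not form a displacement convex set when $d\ge2$ \cite{SW16}, so we work with the Kantorovich potential instead of quantile functions. Several ingredients are borrowed. Perturbing a log-density by concave functions is standard in likelihood theory \cite{DR09,DSS11}. Reading an optimality condition as a convex order, and localizing it to the faces of the optimizer, is the ``sweeping'' idea of Rochet and Chon\'e \cite{RC98}. The count in the monotone case is a Carath\'eodory argument of the kind used for mixtures in \cite{L83}. In other related work, Cumings-Menon \cite{C17} studies a regularized and discretized transport estimator under shape constraints, and Zobel and Munk \cite{ZM26} study which shape constraints are preserved by univariate Wasserstein barycenters.

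Section \ref{sec:prelim} derives the first-order condition and lists the results we quote. Sections \ref{sec:mono} and \ref{sec:lc} treat the two constraints. Section \ref{sec:plane} contains the planar examples, and Section \ref{sec:disc} records what remains open.

\section{Semi-discrete transport and Wasserstein projection}\label{sec:prelim}

\subsection{The potential}
The points $x_i$ need not be distinct unless we say so. Put $c_i(x)=|x-x_i|^p$ and $\cT(\nu)=\cW_p^p(\nu,\mu)$. Thus $\cT(\nu)$ is the minimum of $\sum_i\int c_i\dd\nu_i$ over decompositions $\nu=\sum_i\nu_i$ into measures of masses $w_i$. The functional $\cT$ is convex and weakly lower semicontinuous. Kantorovich duality \cite[Theorem 5.10]{V09} gives
\begin{equation}\label{eq:dual}
\cT(\nu)=\max_{\psi\in\bR^n}\Big\{\int\varphi_\psi\dd\nu+\sum_iw_i\psi_i\Big\},\qquad \varphi_\psi:=\min_i(c_i-\psi_i).
\end{equation}
Moreover, $\varphi_\psi=c_i-\psi_i$ on the support of $\nu_i$ whenever $\psi$ and $(\nu_i)$ are optimal. Call a maximizer \emph{normalized} if $\int\varphi_\psi\dd\nu=0$. The next lemma is a version of standard facts (compare \cite[Section 7.2]{S15}). We write $\|\cdot\|$ for the total variation norm.

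\begin{lemma}\label{lem:pot}
Let $\nu$ have finite $p$-th moment and connected support, and let $\nu^k\to\nu$ in $\cW_p$.
\begin{itemize}
\item[(i)] There is exactly one normalized maximizer $\psi$ for $\nu$. We call $\varphi=\varphi_\psi$ the potential of $\nu$.
\item[(ii)] If $x_i^k\to x_i$ and $\psi^k$ is a normalized maximizer for $\nu^k$ and $\sum_iw_i\delta_{x_i^k}$, then $\psi^k\to\psi$.
\item[(iii)] If $\nu$ is a projection of $\mu$ onto $\cF$ and $\nu^k\in\cF$, then
\begin{equation}\label{eq:foc}
\int\varphi\dd\nu^k\ge-o(\|\nu^k-\nu\|).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\psi,\psi'$ are maximizers, then $\varphi_\psi-\varphi_{\psi'}=\psi'_i-\psi_i$ on the non-empty support of $\nu_i$. This continuous function takes finitely many values on the connected support of $\nu$, so it is constant there. Hence maximizers differ by a multiple of $(1,\dots,1)$.

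(ii) By tightness, some fixed ball has $\nu^k$-mass greater than $1-\min_iw_i$ for all $k$. For each $i$ it therefore contains a point where the $i$-th term attains the minimum in \eqref{eq:dual}. So the differences $\psi^k_j-\psi^k_i$ are bounded. The transport cost $\sum_iw_i\psi^k_i$ is bounded too, hence so is $\psi^k$. Along a convergent subsequence, the integrands in \eqref{eq:dual} converge locally uniformly and are $O(1+|x|^p)$. The limit is thus a normalized maximizer for $\nu$, and (i) applies.

(iii) Take $x^k_i=x_i$ and use $\psi^k$ as a competitor in \eqref{eq:dual} for $\nu$:
\[
0\le\cT(\nu^k)-\cT(\nu)\le\int\varphi_{\psi^k}\dd(\nu^k-\nu)\le\int\varphi\dd\nu^k+\max_i|\psi^k_i-\psi_i|\,\|\nu^k-\nu\|.\qedhere
\]
\end{proof}

The potential determines closed balls centred at the data, possibly empty:
\begin{equation}\label{eq:balls}
B_i:=\{c_i\le\psi_i\},\qquad B:=\bigcup_iB_i=\{\varphi\le0\}.
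\end{equation}
The set $\{\varphi=0\}$ lies in finitely many spheres, so it is Lebesgue null in every affine subspace of positive dimension.

Suppose that $d=1$, that $x_1<\dots<x_n$, and that $\nu$ has a density whose support is an interval. Let $z_i$ be the quantile of $\nu$ at level $w_1+\dots+w_i$, where $z_0$ and $z_n$ are the ends of the support. The monotone coupling is optimal and sends the \emph{cell} $[z_{i-1},z_i]$ to $x_i$. Hence, on the support, $\varphi$ is the unique continuous function of $\nu$-mean zero that differs from $c_i$ by a constant on the $i$-th cell.

\subsection{Results from the literature}
A distribution is log-concave if it is a point mass or has a density $e^{-V}$ on the affine hull of its support, with $V$ convex. We always take $V$ lower semicontinuous.

\begin{itemize}
\item[(F1)] Log-concavity is preserved by weak limits, affine images, products and conditioning on convex sets \cite{B74,SaW14}.
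\item[(F2)] If log-concave densities $e^{-V_k}$ on $\bR^d$ converge weakly to a density $e^{-V}$, then they converge almost everywhere \cite[Proposition 2]{CS10}. Consequently $V_k\to V$ locally uniformly in the interior of the support, and $\liminf V_k(y_k)\ge V(y)$ whenever $y_k\to y$ \cite[Theorem 7.17]{RW98}.
\item[(F3)] If compactly supported probability measures satisfy $\int g\dd\sigma\le\int g\dd\sigma'$ for all convex $g:\bR^d\to\bR$, then there are $X\sim\sigma$ and $Y\sim\sigma'$ with $\bE[Y\mid X]=X$ \cite{St65}.
\item[(F4)] Let $(X,Z)$ have a log-concave density on $\bR^2$, and let the density of $X$ be log-affine on an interval $I$ in the interior of its support. Then the conditional laws of $Z$ given $X=s$, $s\in I$, are translates of one law by amounts affine in $s$. This is the equality case of the Pr\'ekopa--Leindler inequality \cite{D77}, applied to the sections of the density.
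\item[(F5)] For $d=1$ and $p>1$, the projection onto $\cF_{lc}$ is unique and $\cW_p$-continuous in $\mu$. For $p=2$, the projection of $\frac12(\delta_{-1}+\delta_1)$ is $\Unif(-\frac32,\frac32)$, at squared distance $\frac14$ \cite[revised version, Theorem 2.8 and Example 4.4]{MW26}.
\end{itemize}

\section{Monotone density estimation}\label{sec:mono}

In this section the data lie in $(0,\infty)^d$, and $\cM$ is the set of projections of $\mu$ onto $\cF_m$. We identify distributions with their densities. Since $\cF_m$ is not weakly closed, we first rule out concentration on the coordinate hyperplanes.

\begin{proposition}\label{prop:mono}
The set $\cM$ is non-empty, convex and compact in $L^1$. Its elements are uniformly bounded and vanish outside a common cube.
\end{proposition}

\begin{proof}
Let $\eta>0$ be the smallest coordinate of any data point. For $f\in\cF_m$, let $A_jf\in\cF_m$ be obtained by replacing $f$, where the $j$-th coordinate is less than $\eta$, by its average over $(0,\eta)$ in that coordinate. A non-increasing density on $(0,\eta)$ with distribution function $F$ is made uniform by the map $s\mapsto\eta F(s)\ge s$. So $A_jf$ arises from $f$ by increasing $j$-th coordinates within $(0,\eta)$, and any such move strictly decreases every $c_i$. Thus $\cT(A_jf)<\cT(f)$ unless $A_jf=f$.

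The density $A_1\cdots A_df$ is constant on $(0,\eta)^d$, hence bounded by $\eta^{-d}$. Therefore all projections obey this bound, and so does some minimizing sequence. Uniformly bounded elements of $\cF_m$ have uniformly bounded variation on each cube, and bounded cost implies tightness. Such a sequence has a subsequence converging in $L^1$ and almost everywhere, and its upper limit is monotone. Lower semicontinuity and convexity of $\cT$ now give the first assertion.

Let $\varphi$ be the potential of some $f\in\cM$; the support of $f$ is star-shaped about the origin. Applying \eqref{eq:foc} to $(1-t)f+t\tilde f$ as $t\downarrow0$, we get
\begin{equation}\label{eq:monofoc}
\int\varphi\tilde f\ge0,\qquad\tilde f\in\cF_m.
\end{equation}
By \eqref{eq:dual}, $\cT(\tilde f)\ge\int\varphi\tilde f+\cT(f)$, so equality holds in \eqref{eq:monofoc} if $\tilde f\in\cM$. Choose a cube $D=(0,R)^d$ such that $\varphi>0$ on the rest of the orthant. As $\tilde f1_D$ is monotone, $\int_D\varphi\tilde f\ge0$. Hence every $\tilde f\in\cM$ vanishes almost everywhere outside $D$.
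\end{proof}

A subset of $(0,\infty)^d$ is a \emph{lower set} if its indicator is non-increasing in each coordinate.

\begin{theorem}\label{thm:mono}
Let $d\ge1$ and $p\ge1$.
\begin{itemize}
\item[(i)] Each extreme point of $\cM$ takes at most $n$ positive values, up to a null set. So some projection is a mixture of at most $n$ uniform distributions on nested bounded lower sets, and $\cM$ is the closed convex hull of the projections of this form.
\item[(ii)] If $d=1$ and $x_1<\dots<x_n$, every projection is a step function with at most $n$ steps. The interval $(z_{i-1},z_i]$ contains at most one jump, and this jump is at $x_i+\psi_i^{1/p}>x_i$.
\item[(iii)] If $d=1$, then for every $n$ some $\mu$ with $n$ atoms has a projection with $n$ steps.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose the essential range of $f\in\cM$ contains $0<h_1<\dots<h_{n+1}$. Write an optimal decomposition as $f=\sum_i\pi_if$, where $\pi_i\ge0$ and $\sum_i\pi_i=1$. The continuous piecewise affine functions $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=0$ and kinks only at $h_1,\dots,h_n$ form a space of dimension $n+1$. So there is a $1$-Lipschitz $\Gamma\ne0$ in this space with
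\[
\int\pi_i\,\Gamma(f)=0,\qquad i=1,\dots,n.
\]
It cannot vanish at all of $h_1,\dots,h_{n+1}$, so $\Gamma(f)\neq0$ in $L^1$. The functions $f_\pm=f\pm\Gamma(f)$ belong to $\cF_m$. The decompositions $f_\pm=\sum_i\pi_if_\pm$ have masses $w_i$, and their two costs average to $\cT(f)$. Neither cost is below the minimum, so $f_\pm\in\cM$ and $f$ is not extreme. The rest follows from the Krein--Milman theorem.

(ii) Let $f\in\cM$ and $\Phi(t)=\int_0^t\varphi$. By \eqref{eq:monofoc}, $\Phi\ge0$. Write $f(x)=\rho((x,\infty))$ almost everywhere, for a positive measure $\rho$ on $(0,z_n]$. Then $\int\Phi\dd\rho=\int\varphi f=0$, so $\rho$ is concentrated on the zeros of $\Phi$. If $t\in(z_{i-1},z_i]$ is such a zero, then $\varphi(t)=0$, and $\varphi=c_i-c_i(t)$ on $[z_{i-1},t]$. If $t\le x_i$, this gives $\Phi(z_{i-1})<\Phi(t)=0$, which is impossible. So $t>x_i$ and $c_i(t)=\psi_i$.

(iii) Start with $t_0=0$ and $\varphi_0=+\infty$. Suppose that $\varphi_k=\min_{i\le k}(c_i-\psi_i)$ is positive on $(t_k,\infty)$, where $t_k=x_k+\psi_k^{1/p}$ if $k\ge1$. Put $x_{k+1}=t_k+1$ and let $\psi_{k+1}$ range over $[0,1]$. As $c_{k+1}-c_k$ is non-increasing, $\varphi_{k+1}=\varphi_k$ on $(0,t_k]$. On $(t_k,t_{k+1})$ the function $\varphi_{k+1}$ is first positive and then negative. Its integral there is positive for $\psi_{k+1}=0$ and negative for $\psi_{k+1}=1$. Choose $\psi_{k+1}$ to make it zero.

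In the end $\int_0^t\varphi_n\ge0$ for all $t$, with equality at $t_1,\dots,t_n$. Let $f$ be the average of the densities of $\Unif(0,t_k)$, $1\le k\le n$. Send each point to an $x_i$ whose term attains the minimum in $\varphi_n$, and let $\mu$ be the image of $f$. All $w_i$ are positive, since a neighbourhood of $x_i$ is sent to $x_i$. The cost of this map is $\sum_iw_i\psi_i$. Every $\tilde f\in\cF_m$ is a mixture of laws $\Unif(0,t)$, so \eqref{eq:dual} gives $\cT(\tilde f)\ge\sum_iw_i\psi_i$. Thus $f\in\cM$.
\end{proof}

\section{Log-concave density estimation}\label{sec:lc}

From now on, all projections are onto $\cF_{lc}$. Existence is routine. The truncation and spreading arguments in the next proof are multivariate versions of those in \cite[Proposition 4.6]{MW26}.

\begin{proposition}\label{prop:lc}
A projection exists. Every projection has compact support, contained in the affine hull of the data. If $p>1$ and $\mu$ is not a point mass, no projection is a point mass.
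\end{proposition}

\begin{proof}
A minimizing sequence is tight, so existence follows from (F1) and lower semicontinuity. Orthogonal projection onto the affine hull of the data preserves log-concavity and strictly decreases every $c_i$ at points outside the hull. So a minimizer $\nu$ is supported in the hull.

Suppose its support is unbounded. Let $\nu^R$ be $\nu$ conditioned on $\{|x|\le R\}$, and let $e_R=\nu(|x|>R)>0$. Then $\nu^R\to\nu$ in $\cW_p$ and $\|\nu^R-\nu\|=2e_R$. Since $\varphi(x)\to\infty$ as $|x|\to\infty$, for large $R$ we have
\[
\int\varphi\dd\nu^R=-\frac1{1-e_R}\int_{|x|>R}\varphi\dd\nu\le-e_R,
\]
contradicting \eqref{eq:foc}.

Finally, suppose that $p>1$, that $\mu$ is not a point mass and that $\nu=\delta_a$. Let $I$ be a random index with law $(w_i)$. Then $\nabla c_I(a)$ has mean zero and is not identically zero, so $G=e\cdot\nabla c_I(a)$ is non-constant for some vector $e$. Couple $U\sim\Unif(-1,1)$ antitonically with $G$, so that $\bE[UG]<0$. For small $t>0$ the law of $a+tUe$ has smaller cost than $\delta_a$, a contradiction.
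\end{proof}

Let $\nu$ be a projection that is not a point mass. Write $K$ for its support, $E$ for the affine hull of $K$, and $f=e^{-V}$ for its density on $E$. Interiors and derivatives are taken in $E$. If $V$ is differentiable at $x$, the \emph{face} through $x$ is the compact convex set
\[
C_x:=\{y\in K:\ V(y)=V(x)+\nabla V(x)\cdot(y-x)\}.
\]
It depends only on $\nabla V(x)$. Recall the balls $B_i$ from \eqref{eq:balls}. The following is our main result.

\begin{theorem}\label{thm:lc}
Let $d\ge1$ and $p\ge1$, and let $\nu$ be any projection that is not a point mass.
\begin{itemize}
\item[(i)] We have $K=\conv(K\cap B)$, and $\log f$ is the least concave function that agrees with $\log f$ on $K\cap B$. Explicitly, for $x\in K$,
\begin{equation}\label{eq:tent}
V(x)=\min\Big\{\sum_i\lambda_iV(y_i):\ x=\sum_i\lambda_iy_i,\ y_i\in K\cap B_i\Big\},
\end{equation}
the minimum being over convex combinations with at most one point for each ball.
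\item[(ii)] For $\nu$-almost every $x$, the face $C_x$ contains a point outside $B$ and meets at least two of the balls. In particular, $V$ is affine on a non-trivial segment containing $x$, and its Alexandrov Hessian satisfies $\det D^2V=0$ almost everywhere on $K$.
\item[(iii)] For every Borel set $\Sigma$ and every convex $g:\bR^d\to\bR$,
\[
\int_{\{\nabla V\in\Sigma\}}g\varphi\dd\nu\le0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1. A convex order.} For convex $g:\bR^d\to\bR$ and $t>0$, the probability measure proportional to $e^{-tg}\nu$ is log-concave. So is the one proportional to $e^{-tV}\nu$, for $t$ of either sign with $|t|<\frac12$. As $K$ is compact and $V$ is bounded below, both families of densities are differentiable in $L^1$ at $t=0$. From \eqref{eq:foc} and $\int\varphi\dd\nu=0$ we obtain
\begin{equation}\label{eq:order}
\int g\varphi\dd\nu\le0,\qquad\int V\varphi\dd\nu=0.
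\end{equation}
Let $\sigma_+$ and $\sigma_-$ be the probability measures proportional to $\varphi_+\nu$ and $\varphi_-\nu$. They have the same normalizing constant. Since $\varphi\neq0$ almost everywhere, $\sigma_++\sigma_-$ is equivalent to $\nu$. By \eqref{eq:order} and (F3), there are $X\sim\sigma_+$ and $Y\sim\sigma_-$ with
\[
\bE[Y\mid X]=X,\qquad\bE V(X)=\bE V(Y)\in\bR.
\]
Almost surely $X\notin B$, $Y\in B$, and $V$ is differentiable at both points.

\emph{Step 2. The coupling stays within faces.} The variable $V(Y)-V(X)-\nabla V(X)\cdot(Y-X)$ is non-negative. Its conditional mean given $X$ is $\bE[V(Y)\mid X]-V(X)$, which has mean zero. Hence, almost surely,
\begin{equation}\label{eq:same}
\bE[V(Y)\mid X]=V(X),\qquad Y\in C_X,\qquad\nabla V(Y)=\nabla V(X).
\end{equation}
Jensen's inequality now gives $\bE[g(X)1_\Sigma(\nabla V(X))]\le\bE[g(Y)1_\Sigma(\nabla V(Y))]$, which is (iii).

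The point $X\notin B$ is the barycentre of a law on $C_X\cap B$. Since balls are convex, this set is not contained in a single $B_i$. So $C_X$, which equals $C_Y$, has the property in (ii). This proves (ii) for $\sigma_+$-almost every and $\sigma_-$-almost every point, hence $\nu$-almost everywhere.

\emph{Step 3. The envelope.} Let $\bar V$ be the infimum on the right of \eqref{eq:tent}, with $\inf\emptyset=+\infty$. It is convex, because $V$ and the sets $K\cap B_i$ are. These sets are compact and $V$ is lower semicontinuous and bounded below, so $\bar V$ is lower semicontinuous and the infimum is attained on $\conv(K\cap B)$. Clearly $\bar V\ge V$, with equality on $K\cap B$. By \eqref{eq:same},
\[
\bar V(X)\le\bE[\bar V(Y)\mid X]=\bE[V(Y)\mid X]=V(X).
\]
Thus $\bar V=V$ almost everywhere on $K$. By convexity they agree in the interior of $K$, and then everywhere, as both are lower semicontinuous and convex. In particular the compact set $\conv(K\cap B)$ contains the interior of $K$, so it equals $K$.
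\end{proof}

\begin{corollary}\label{cor:face}
If a face $C$ has non-empty interior, then
\begin{equation}\label{eq:face}
\int_Cg\varphi f\le0\quad\text{for all convex }g,
\end{equation}
with equality for affine $g$. Every neighbourhood of an extreme point of $C$ meets $C\cap\{\varphi<0\}$.
\end{corollary}

\begin{proof}
For \eqref{eq:face}, take $\Sigma$ to be a single point. If $e$ is extreme and $O$ is an open neighbourhood of $e$, then $e$ lies outside the compact set $\conv(C\setminus O)$. So some affine $\ell$ is positive at $e$ and negative on $C\setminus O$. Apply \eqref{eq:face} to $g=\ell_+$, and recall that $\varphi\ne0$ almost everywhere.
\end{proof}

On the line, a \emph{piece} is a maximal non-trivial interval on which $\log f$ is affine. A \emph{break point} is a common endpoint of two pieces.

\begin{theorem}\label{thm:line}
Let $d=1$, $p\ge1$ and $x_1<\dots<x_n$. A log-concave density $f$ with potential $\varphi$ is a projection if and only if
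\begin{itemize}
\item[(a)] its support is a compact interval $[t_-,t_+]$ consisting of finitely many pieces;
\item[(b)] $\varphi(t_-)=\varphi(t_+)=0$;
\item[(c)] every piece $C$ satisfies \eqref{eq:face}.
\end{itemize}
In that case, every piece contains a component of $\{\varphi>0\}$, and this component contains one of $z_1,\dots,z_{n-1}$. Hence there are at most $n-1$ pieces, each cell contains at most one break point, and the first and last cells contain none. Moreover, $t_-<x_1$ and $x_n<t_+$.
\end{theorem}

\begin{proof}
($\Rightarrow$) By Theorem \ref{thm:lc}(ii), the pieces cover almost all of the compact support. By Corollary \ref{cor:face}, (c) holds, and $\varphi$ is positive somewhere on each piece and non-positive at its ends. So the piece contains a component of $\{\varphi>0\}$. As $\varphi$ is convex on each cell, this component contains one of $z_1,\dots,z_{n-1}$. There are thus at most $n-1$ pieces, and being closed they cover the support. This proves (a) and the claims about break points.

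Move $t_+$ to $t_++h$ by extending or shortening the last piece, and renormalize. The total variation change is $O(|h|)$, and the integral of $\varphi$ becomes $h\varphi(t_+)f(t_+)+o(h)$. Both signs of $h$ are allowed, so \eqref{eq:foc} gives $\varphi(t_+)=0$. On the last cell, $\varphi=c_n-c_n(t_+)$. By Corollary \ref{cor:face} this is negative somewhere to the left of $t_+$, so $t_+>x_n$. The left end is symmetric.

($\Leftarrow$) By smoothing and truncation, it suffices to compare $f=e^{-V}$ with densities $\tilde f=e^{-\tilde V}$ on a compact interval on which $\tilde V$ is smooth and convex. Let $S$ be the increasing map that pushes $f$ to $\tilde f$, so that $S'=e^{\tilde V(S)-V}$. On a piece where $V'=\alpha$, we have $S''=S'(\tilde V'(S)S'-\alpha)$. Define $g=S'-1-\alpha(S-x)$ on this piece. Then $((S-x)f)'=gf$, and differentiation gives
\[
g''=\tilde V''(S)(S')^3+2(S'')^2/S'\ge0.
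\]
Using the convexity of each $c_i$, then integration by parts with (b), and then (c), we get
\begin{align*}
\cT(\tilde f)-\cT(f)&=\sum_i\int_{z_{i-1}}^{z_i}\big(c_i(S(x))-c_i(x)\big)f(x)\dd x\\
&\ge\int\varphi'(x)(S(x)-x)f(x)\dd x=-\sum_{\text{pieces }C}\int_Cg\varphi f\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:sharp}
For $p>1$ and $n\ge2$, some measure on $\bR$ with $n$ atoms and rational weights has a projection with exactly $n-1$ pieces.
\end{proposition}

\begin{proof}
The case $n=2$ is immediate. For $n\ge3$ we assemble the potential from blocks.

\emph{Step 1. Blocks.} For $\theta\in[-1,1]$ and $a,z\in[0,1]$, let $\phi$ be the continuous function on $[0,1]$ with $\int_0^1\phi e^{-\theta x}\dd x=0$ that equals, up to constants, $|x-a|^p$ on $[0,z]$ and $|x-1|^p$ on $[z,1]$. Integration by parts gives
\[
\Gamma(a,z):=\int_0^1x\phi e^{-\theta x}\dd x=\int_0^1\phi'q,
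\]
where $q>0$ on $(0,1)$ depends only on $\theta$. So $\Gamma(a,0)<0$, and $\Gamma$ is strictly increasing in $z$ if $a<1$. Also $\Gamma(a,1)$ is strictly decreasing in $a$ and vanishes at some $\bar a\in(0,1)$. For $a\in[0,\bar a]$ there is therefore a unique zero $z(a)$, and it is continuous in $a$.

When $\Gamma=0$, the function $\phi$ is orthogonal to affine functions, so it changes sign at least twice. For $a=0$ it increases and then decreases. Its signs are thus $-,+,-$, and both end values are negative. Call this an \emph{interior block}. For $a=\bar a$ it is convex, so $\phi(0)>0$. Hence $\phi(0)=0$ for some $a\in(0,\bar a)$. Call any solution of $\Gamma=\phi(0)=0$ a \emph{left block}. Such a $\phi$ must decrease, increase and decrease again, with $0<a<z<1$, signs $-,+,-$ and $\phi(1)<0$. \emph{Right blocks} are reflections of left blocks with parameter $-\theta$. The parameter sets of these blocks are compact, so their non-zero end values lie in a compact subset of $(-\infty,0)$.

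\emph{Step 2. Gluing.} Fix $\gamma\in(0,1)$. Take a left block, $n-3$ interior blocks and a right block, the $j$-th having parameter $\theta_j=\gamma^{n-j}$. Dilate the $j$-th block to $L_j^p\phi(x/L_j)$ and place the blocks end to end, choosing the $L_j$ so that the resulting function $\varphi$ is continuous. The ratios $L_{j+1}/L_j$ are bounded uniformly in $\gamma$. For small $\gamma$, the slopes $\theta_j/L_j$ are therefore strictly increasing. Let $f=e^{-V}$ be the log-concave density on the union of the blocks with $V'=\theta_j/L_j$ on the $j$-th block.

Let $x_2,\dots,x_{n-1}$ be the junctions, and let $x_1,x_n$ be the images of the points $a$ of the end blocks. The images of the points $z$ cut the support into $n$ intervals. Let $w_i$ be their masses under $f$. Then $\varphi$ is the potential of $f$ on its support, and (a) and (b) hold. Given a convex $g$ and a block, let $\ell$ be the affine function that agrees with $g$ at the two sign changes of $\varphi$. Then $(g-\ell)\varphi\le0$ on the block, which gives (c). So $f$ is the projection.

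By (F5) and (F2), a small change of the weights leaves a break point near each of the $n-2$ junctions. So the weights can be made rational.
\end{proof}

\section{Examples in the plane}\label{sec:plane}

In this section $d=p=2$, and points are written $(s,y)$. By Proposition \ref{prop:lc}, the examples can also be placed in a plane in any higher dimension. Both use data close to a line, so we first identify the limit of the projections of such data.

Let $(A,H)$ be a random vector with finitely many values, where $A$ is not constant. Let $\nu_0$ be the univariate projection of the law of $A$, with density $f_0=e^{-V_0}$, and let $T$ be the monotone map from $\nu_0$ to that law. Call $(X,Z,A,H)$ \emph{admissible} if $(X,Z)$ is log-concave, $X\sim\nu_0$, $A=T(X)$, and $(A,H)$ has the given law. Its \emph{value} is $\bE[Z^2-2ZH]$.

\begin{lemma}\label{lem:thin}
\leavevmode
\begin{itemize}
\item[(i)] In an admissible vector, $Z=m(X)+\xi$, where $\xi$ is centred and independent of $X$, and $m$ is continuous and affine on each piece of $f_0$.
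\item[(ii)] Let $\epsilon\to0$ along a sequence. Let $\nu_\epsilon$ be a projection of a finitely supported measure within $\cW_2$-distance $\epsilon^3$ of the law of $(A,\epsilon H)$, and let $\tilde\nu_\epsilon$ be its image under $(s,y)\mapsto(s,y/\epsilon)$. Along a subsequence, $\nu_\epsilon\to\nu_0\otimes\delta_0$ in $\cW_2$, and $\tilde\nu_\epsilon$ converges weakly to the law of $(X,Z)$ in an admissible vector of minimal value.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $(X,Z)$ is supported on a line, take $\xi=0$. Otherwise apply (F4) to each piece, noting that adjacent pieces share an endpoint.

(ii) Let $D_0$ be the squared distance from $\nu_0$ to the law of $A$. Couple $(X_\epsilon,\epsilon Z_\epsilon)\sim\nu_\epsilon$ optimally with $(A,\epsilon H)$. For any admissible $(X',Z',A',H')$, comparing $\nu_\epsilon$ with the law of $(X',\epsilon Z')$ gives
\[
\bE(X_\epsilon-A)^2+\epsilon^2\,\bE(Z_\epsilon-H)^2\le D_0+\epsilon^2\,\bE(Z'-H')^2+O(\epsilon^3).
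\]
The first term is at least $D_0$, because $X_\epsilon$ is log-concave. So it tends to $D_0$, and $\limsup\bE(Z_\epsilon-H)^2\le\bE(Z'-H')^2$. Pass to a weak limit $(X,Z,A,H)$. By (F1) and Fatou's lemma, $(X,Z)$ is log-concave, $\bE(X-A)^2\le D_0$ and $\bE(Z-H)^2\le\bE(Z'-H')^2$. Uniqueness of the univariate projection and of the optimal coupling gives $X\sim\nu_0$ and $A=T(X)$. Finally, $\bE(X_\epsilon-A)^2\to\bE(X-A)^2$ implies convergence of the second moments of $\nu_\epsilon$, hence convergence in $\cW_2$.
\end{proof}

Below, conditioning on an interval $J$ means conditioning on $\{X\in J\}$.

\subsection{Non-uniqueness}

\begin{theorem}\label{thm:nonunique}
Some finitely supported measure on $\bR^2$ has more than one $\cW_2$-projection onto $\cF_{lc}$.
\end{theorem}

\begin{proof}
Let the law of $A$ be the measure glued together in the proof of Proposition \ref{prop:sharp}, with $n=40$, and let $X\sim\nu_0$. Let $J$ be the cell of $x_{20}$ and $w=\nu_0(J)$. Let $m$ equal $1$ at $x_{20}$, vanish outside $(x_{19},x_{21})$, and be affine in between.

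The interior block with $\theta=0$ is symmetric, with $z=\frac12$. As $\gamma\to0$, the $37$ interior blocks therefore have asymptotically equal lengths, and $f_0$ is asymptotically constant on their union. Hence the law of $m(X)$ given $J$ tends to $\Unif(\frac12,1)$, whose variance is $\frac1{48}$, while $\limsup\bE\, m(X)^2\le\frac2{111}<\frac1{48}$. Let $\lambda$ be the centred conditional law of $m(X)$ given $J$. We can fix $\gamma$ so that
\begin{equation}\label{eq:gap}
\cW_2^2\big(\lambda,\Unif(-\tfrac14,\tfrac14)\big)<\Delta:=\Var(m(X)\mid J)-\Var m(X).
\end{equation}

The kinks of $m$ are break points of $f_0$, so $V_0+tm$ and $V_0-tm$ are convex for some $t>0$. Then $V_0(s)+|y-tm(s)|$ is convex. Let $\xi$ have density $\frac12e^{-|y|}$ and be independent of $X$, and put
\[
Z=w\big(\xi+tm(X)-t\,\bE\, m(X)\big).
\]
Then $(X,Z)$ is log-concave. Let $\zeta$ be the centred conditional law of $Z/w$ given $J$. By \eqref{eq:gap}, $\zeta$ is at squared distance less than $t^2\Delta$ from a symmetric law. So $\cW_2^2(\zeta,\beta)<t^2\Delta$ for some finitely supported symmetric law $\beta$. Let $b$ be the variance of $\beta$.

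Let $H=0$ when $A\ne x_{20}$, and $H\sim\beta$ given $A=x_{20}$. Coupling $H$ monotonically with $Z$ on $\{X\in J\}$ yields an admissible vector with
\begin{align*}
\bE Z^2&=w^2\big(2+t^2\Var m(X)\big),\\
2\,\bE[ZH]&=w^2\big(2+t^2\Var(m(X)\mid J)+b-\cW_2^2(\zeta,\beta)\big).
\end{align*}
Its value is less than $-w^2b$.

Suppose the law of $(A,\epsilon H)$ had a unique projection for a sequence $\epsilon\to0$. These projections would be invariant under $y\mapsto-y$. Lemma \ref{lem:thin}(ii) would give an admissible vector $(X,Z,A,H)$ of minimal value with $\bE[Z\mid X]=0$. By Lemma \ref{lem:thin}(i), this $Z$ is independent of $X$, so
\[
\bE[ZH]\le\big(\bE[Z^21_J(X)]\,\bE H^2\big)^{1/2}=w\,(b\,\bE Z^2)^{1/2}.
\]
The minimal value would then be at least $-w^2b$, a contradiction.
\end{proof}

\subsection{Projections that are not piecewise log-affine}

\begin{theorem}\label{thm:ruled}
There are an integer $n$ and a non-empty open set $\mathcal U\subset(\bR^2)^n$ with the following property. For $(x_1,\dots,x_n)\in\mathcal U$, every $\cW_2$-projection $\nu$ of $\frac1n\sum_i\delta_{x_i}$ has a density $e^{-V}$ on $\bR^2$, and its support contains an open set $G$ with $\nu(G)>\frac13$ such that $V$ is affine on no non-empty open subset of $G$.
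\end{theorem}

In particular, this happens with positive probability for a standard Gaussian sample of size $n$. The idea is that a two-dimensional face would be a thin strip. By \eqref{eq:face}, certain weighted integrals of $\varphi$ along its two long edges are non-positive. A convexity argument makes them negative along all intermediate segments, whereas they must average to zero.

\begin{proof}
\emph{Step 1. A univariate configuration.} The projection $\bar\nu$ of $\frac15\delta_{-1}+\frac35\delta_0+\frac15\delta_1$ is symmetric and has at most two pieces. The best symmetric uniform law is $\Unif(-\frac{24}{25},\frac{24}{25})$. Its support does not contain the data, so by Theorem \ref{thm:line} it is not $\bar\nu$. Thus $\bar\nu$ has two pieces, meeting at $0$. Each contains a component of the set where the potential is positive, so the three balls are non-empty disjoint intervals. They have positive length: the outer ones because $t_-<-1$ and $t_+>1$, and the middle one by Corollary \ref{cor:face}.

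Take $n=5M$ with $M$ odd and large. Then take $a_1<\dots<a_{n-1}=a_n$, with $M$, $3M$ and $M$ of these points very close to $-1$, $0$ and $1$ respectively. Let $\nu_0$ be the projection of $\frac1n\sum_i\delta_{a_i}$, and $\varphi_0$ its potential. By (F5) and Lemma \ref{lem:pot}(ii), each ball is close to one of the three intervals above. So $\{\varphi_0\le0\}$ has three components, and $\varphi_0<0$ in their interiors. By Theorem \ref{thm:line} and (F2), $f_0$ has exactly one break point, and it is close to $0$. Its quantile level is close to $\frac12$, hence is not a multiple of $1/n$.

Translate the configuration so that the break point is $0$. Let $[l_*,0]$ be the first piece, which has mass greater than $\frac13$, and let $\alpha_0$ be the slope of $V_0$ there. Let $J$ be the last cell, of mass $w=2/n$, and let $X\sim\nu_0$. We have arranged the following; (B3) holds because $J$ is short when $M$ is large.
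\begin{itemize}
\item[(B1)] There are $l_*<s_-<s_+<0$ such that $\varphi_0>0$ on $(s_-,s_+)$ and $\varphi_0<0$ on $(l_*,s_-)\cup(s_+,0]$.
\item[(B2)] $\varphi_0(l_*)=0>\varphi_0'(l_*)$, and $0$ is interior to a cell.
\item[(B3)] $J\subset(0,\infty)$ and $\Var(X\mid J)<\mathbb P(X>0)\Var(X\mid X>0)$.
\end{itemize}
By \eqref{eq:face}, and since $(s-s_-)(s-s_+)\varphi_0<0$ almost everywhere on $[l_*,0]$,
\begin{equation}\label{eq:mom}
\int_{l_*}^0s^j\varphi_0e^{-\alpha_0s}\dd s=0\quad(j=0,1),\qquad N:=-\int_{l_*}^0s^2\varphi_0e^{-\alpha_0s}\dd s>0.
\end{equation}

\emph{Step 2. Splitting the last point.} Put $h_{n-1}=-1$, $h_n=1$ and $h_i=0$ otherwise. Let $(A,H)$ be uniform on the points $(a_i,h_i)$. Consider an admissible vector. Given $J$, the variable $(Z-\bE[Z\mid J])/w$ is log-concave and $H$ is uniform on $\{-1,1\}$. So (F5) gives $\Var(Z\mid J)-2\,\bE[ZH]\ge-\frac34w^2$. With $m$ as in Lemma \ref{lem:thin}(i),
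\[
\bE[Z^2-2ZH]\ge-\tfrac34w^2+\bE\, m(X)^2-\Var(m(X)\mid J).
\]
Since $m$ is affine on the second piece, (B3) shows that the right side exceeds $-\frac34w^2$ unless $m=0$. Put $b=\frac32w$. The value $-\frac34w^2$ is attained when $Z\sim\Unif(-b,b)$ is independent of $X$ and $H=\operatorname{sign}(Z)1_J(X)$. By the uniqueness in (F5), every admissible vector of minimal value has $(X,Z)\sim\nu_*:=\nu_0\otimes\Unif(-b,b)$.

Fix an open set $G_*$ with $\nu_*(G_*)>\frac13$ whose closure lies in $((l_*,0)\setminus\{s_-,s_+\})\times(-b,b)$. We claim that for small $\epsilon$ the theorem holds with
\[
\mathcal U=\{|x_i-(a_i,\epsilon h_i)|<\epsilon^3\text{ for all }i\},\qquad G=\{(s,\epsilon y):(s,y)\in G_*\}.
\]
Otherwise, choose offending samples and projections $\nu_\epsilon$ along a sequence $\epsilon\to0$. We pass to subsequences without comment. By Lemma \ref{lem:thin}, $\tilde\nu_\epsilon\to\nu_*$. Measures supported on lines form a weakly closed set, so eventually $\nu_\epsilon$ has a density $f=e^{-V}$. By (F2) its support contains $G$, and $\nu_\epsilon(G)>\frac13$. Hence some two-dimensional face $C$ meets $G$. By Lemma \ref{lem:pot}(ii), the potential $\varphi$ of $\nu_\epsilon$ converges locally uniformly to $\varphi_0(s)+y^2$.

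\emph{Step 3. The shape of $C$.} Write $V=\alpha s+\beta y+\text{const}$ on $C$, and apply (F2) to $\tilde\nu_\epsilon$. In the rescaled coordinates, the supporting affine functions at points of $G_*$ converge to the one that represents the negative log-density of $\nu_*$ on $[l_*,0]\times[-b,b]$. So $\alpha\to\alpha_0$ and $\epsilon\beta\to0$. By the $\liminf$ inequality in (F2), all limits of points of the rescaled faces lie in this rectangle. As the faces are convex and meet $G$,
\[
C\subset[l_*-o(1),o(1)]\times[-2b\epsilon,2b\epsilon].
\]
Thus, uniformly on $C$, we have $\varphi=\varphi_0(s)+o(1)$, and $f$ is a constant times $e^{-\alpha_0s+o(1)}$.

Shrink $C$ by a small fixed factor about a point of $C\cap G$. This gives a fixed fraction of the area of $C$ on which $|\varphi|$ is bounded away from zero. Since $\int_C\varphi f=0$, it follows that $\max_C\varphi$ is bounded below by a positive constant. So $C$ has a point whose abscissa lies in a fixed compact subset of $(s_-,s_+)$. On the other hand, $\varphi\le0$ at the extreme points of $C$. The lower and upper boundaries of $C$ therefore contain edges $S_0$ and $S_1$, where $S_j$ is the graph of an affine function $y_j$ over an interval $[l_j,r_j]$ with $l_j\le s_-+o(1)$ and $r_j\ge s_+-o(1)$. The endpoints of these edges are extreme points of $C$, and the coefficients of $y_j$ are $O(\epsilon)$.

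Let $\rho(s)$ be affine and positive on $C$. With $\epsilon$ fixed, apply \eqref{eq:face} to $(y_0(s)-y+h\rho(s))_+$ and to $(y-y_1(s)+h\rho(s))_+$. Dividing by $h^2/2$ and letting $h\downarrow0$, we get
\begin{equation}\label{eq:edge}
\int_{l_j}^{r_j}(\varphi f)(s,y_j(s))\,\rho(s)^2\dd s\le0,\qquad j=0,1.
\end{equation}
Take $\rho=1$. Any limit $[l,r]\subset[l_*,0]$ of $[l_j,r_j]$ contains $[s_-,s_+]$ and satisfies $\int_l^r\varphi_0e^{-\alpha_0s}\dd s\le0$. By (B1) and \eqref{eq:mom}, this forces
\[
l_j\to l_*,\qquad r_j\to0.
\]

Let $\omega=y_1-y_0$. The vertical section of $C$ at $s$ has length at most $\omega(s)$, with equality on $[l_0,r_0]\cap[l_1,r_1]$. Let $\omega_*\neq0$ be a limit of the affine functions $\omega/\max_{[l_*,0]}|\omega|$. From $\int_Cs\varphi f=0$ we obtain $\int_{l_*}^0s\,\omega_*\varphi_0e^{-\alpha_0s}\dd s=0$. By \eqref{eq:mom}, $\omega_*$ is constant. Therefore
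\[
\omega(s)=\omega(0)(1+\tau s),\qquad\omega(0)>0,\quad\tau\to0.
\]

\emph{Step 4. A strictly quasi-convex function.} Put $\chi(s)=s/(1+\tau s)$. For $v=(\chi(l),\chi(r),\theta,\eta_0,\eta_1)$ near $v_*=(l_*,0,0,0,0)$ and $\kappa$ near $0$, define
\[
P_\kappa(v)=\int_l^r\varphi(s,\eta_0+\eta_1s)\,e^{-(\alpha_0+\theta)s}\,\big(1+(\kappa+\theta)s\big)^2\dd s.
\]
This is jointly smooth in $v$ and in the parameters $(\kappa,\tau,(x_i),\psi)$ near their limiting values, the limiting value of $\kappa$ being $0$. Indeed, along the line $y=\eta_0+\eta_1s$ the difference of two consecutive terms $c_i-\psi_i$ is affine in $s$. Its slope is non-zero, since the doubled last point plays no role near $[l_*,0]$. So the points where the minimizing index changes depend smoothly on all variables. They stay apart from each other, and by (B2) they stay away from $l$ and $r$.

Let $P$ be this function at the limiting parameters, where $\varphi=\varphi_0(s)+y^2$ and $\chi(s)=s$. Note that
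\[
e^{-\theta s}(1+\theta s)^2=1+\theta s-\tfrac12\theta^2s^2+O(\theta^3).
\]
By (B2) and \eqref{eq:mom}, on the hyperplane $r=0$ we have
\begin{align*}
P(v)={}&\tfrac12|\varphi_0'(l_*)|e^{-\alpha_0l_*}(l-l_*)^2+\tfrac12N\theta^2\\
&+\int_{l_*}^0(\eta_0+\eta_1s)^2e^{-\alpha_0s}\dd s+O(|v-v_*|^3).
\end{align*}
Also $\partial_rP(v_*)=\varphi_0(0)\neq0$. So $D^2P(v_*)$ is positive definite on the orthogonal complement of $\nabla P(v_*)$. Completing the square shows that $D^2P+\Lambda\nabla P\nabla P^\top$ is positive definite at $v_*$ for large $\Lambda>0$. This matrix is a positive multiple of the Hessian of $e^{\Lambda P}$. By continuity, there are a fixed ball about $v_*$ and a fixed $\kappa_0>0$ such that $e^{\Lambda P_\kappa}$ is strictly convex on the ball whenever $|\kappa|\le\kappa_0$ and $\epsilon$ is small. We take $\kappa_0<1/|l_*|$.

\emph{Step 5. The contradiction.} Let $\Pi=\conv(S_0\cup S_1)$, and let $y_t=y_0+t\omega$ for $0\le t\le1$. The graph of $y_t$ meets $\Pi$ over an interval $[l_t,r_t]$. The map $(s,y)\mapsto(\chi(s),(y-y_0(s))/\omega(s))$ is projective, so it sends the sides of $\Pi$ to segments. Hence $\chi(l_t)$ and $\chi(r_t)$ are affine in $t$. On this graph, $f=k_te^{-(\alpha_0+\theta_t)s}$ with $k_t>0$, where $\theta_t=\alpha-\alpha_0+\beta y_t'$ is affine in $t$ and tends to $0$. Thus
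\[
v_t=(\chi(l_t),\chi(r_t),\theta_t,y_t(0),y_t')
\]
parametrizes affinely a non-trivial segment that converges to $v_*$.

For $|\kappa|\le\kappa_0$, inequality \eqref{eq:edge} with $\rho=1+(\kappa+\theta_j)s$ gives $P_\kappa(v_j)\le0$ for $j=0,1$. By Step 4, $P_\kappa(v_t)<0$ for all such $\kappa$ and all $0<t<1$. Choosing $\kappa=\tau-\theta_t$ for each $t$, we find
\begin{equation}\label{eq:neg}
\int_\Pi(1+\tau s)\varphi f=\omega(0)\int_0^1k_t\,P_{\tau-\theta_t}(v_t)\dd t<0.
\end{equation}

The rest of $C$ consists of at most two caps, cut off by the short sides of $\Pi$. The right cap tends to $(0,0)$, so $\varphi<0$ on it. The left cap tends to $(l_*,0)$, near which $\varphi$ equals the convex function $c_1-\psi_1$. The extreme points of the closed left cap are extreme points of $C$, so $\varphi\le0$ on this cap as well. With \eqref{eq:neg} this gives $\int_C(1+\tau s)\varphi f<0$, contradicting the equality in \eqref{eq:face} for affine functions.
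\end{proof}

\section{Discussion}\label{sec:disc}

Working with the potential gives structure theorems for both constraints in all dimensions, together with sharp counts on the line. Several questions are not settled here.
\begin{enumerate}
\item[1.] Theorem \ref{thm:lc} describes the density on the affine hull $E$ of its support. For samples from a log-concave $\mu^*$ with a Lebesgue density, almost surely $E=\bR^d$ for all large $n$, because $\cW_p(\nu,\mu^*)\le2\cW_p(\mu,\mu^*)\to0$. We have not decided whether, for $p>1$ and arbitrary data, $E$ can be smaller than the affine hull of the data.
\item[2.] We do not know whether the monotone projection is unique for $d\ge2$. This is why Theorem \ref{thm:mono}(i) bounds the number of values only for the extreme projections.
\item[3.] The bounds $n$ and $n-1$ are sharp in terms of the number of distinct data points, and our extremal examples allow unequal weights. A random sample should produce far fewer pieces. The typical number, and the probability of the behaviour in Theorem \ref{thm:ruled} as $n\to\infty$, remain to be determined.
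\end{enumerate}

\end{document}
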